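# The Slow Challenger: What Does It Cost Not to Know the Learning Curve?

Claude

*Autonomous unpublished manuscript*

**Abstract.** **Problem definition:** A firm pays for new data while a challenger model trains on them, and must choose when to switch or give up. Digalakis et al. (2025) compare switching rules with an oracle that knows the learning curve. For a horizon $T$ and a fixed VC dimension, they obtain regret $O(T^{2/3}\sqrt{\log T})$. We ask what is possible when the challenger's complexity is unrestricted. **Methodology/results:** We answer this for squared-error gains, stable challengers that are linear in the labels, and a known feature distribution. Up to logarithms, the minimax regret is $T^{3/4}$, with no condition on the dimension, the signal, or the shape of the curve. If the challenger's deficit after $m$ samples is $O(m^{-\alpha})$, with $\alpha<1$, and outcomes are noisy, the exponent becomes $\max\{2/3,(3+\alpha)/(4+4\alpha)\}$. The rate $T^{2/3}$ therefore survives exactly down to $\alpha=1/5$. One tuning-free algorithm attains all these rates. Without the feature distribution, worst-case regret is at least of order $T^{1/(1+\alpha)}$, and linear for unrestricted curves. **Managerial implications:** A firm can value a data source and schedule the switch long before it has enough data to train the challenger. Access to the vendor's unlabeled records makes this possible.

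## 1. Introduction

The value of a new data source appears gradually. A challenger model that uses it starts with few samples, and the firm pays for the data while the model improves. Digalakis, Pérignon, Saurin, and Sentenac (2025), henceforth DPSS, formulate the resulting choice among switching, discarding, and continuing. They show that if the challenger's deficit decays as $m^{-\alpha}$, an oracle that knows the learning curve switches at a time of order $T^{1/(1+\alpha)}$. They also show that, for empirical risk minimization in a class of finite VC dimension, a reliable decision near time $T^{2/3}$ has regret $O(T^{2/3}\sqrt{\log T})$ against that oracle.

The second result covers only fast learners. A fixed VC dimension forces a deficit of at most about $m^{-1/2}$, so little remains to be learned after time $T^{2/3}$. Flexible models can be much slower. At $\alpha=1/5$ the oracle waits until $T^{5/6}$, and in general it may wait for a constant fraction of the horizon. A flat validation curve may then belong to a worthless source or to one that has yet to pay off.

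However, the oracle must also wait for its model to train. Its only advantage is knowing how training will go. This suggests our research question: *how much is that foresight worth when the challenger's complexity is unrestricted?*

### 1.1. Contributions and Outline

We obtain three results. *(i)* We determine the minimax regret, up to logarithms, for every learning exponent $\alpha\in[0,1)$. The regret exponent never exceeds $3/4$, although the oracle's own cost of learning can be linear in $T$. *(ii)* We give an algorithm that attains these rates without knowing $\alpha$. For profitable power-law challengers, it also recovers the oracle's switching time, including the leading constant. *(iii)* We show that any procedure that does not use the feature distribution can lose a constant fraction of the oracle's learning cost. This includes the three rules of DPSS.

We keep the decision problem and oracle of DPSS but change the statistical setting. Our results concern squared-error gains and label-linear challengers. They do not cover $\pm1$ gains, logistic regression, or trees with label-dependent splits.

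Section 2 states the model, Section 3 the rates, and Section 4 the algorithm. Section 5 concludes. Proofs appear in the Electronic Companion (EC).

### 1.2. Related Literature

**Learning curves and data acquisition.** Weiss and Tian (2008) and the work surveyed by Mohr and van Rijn (2024) choose sample sizes from the observed part of a learning curve. DPSS add a regret guarantee. Their proof compares the algorithm with an ideal model deployed at time zero, so their bound includes the oracle's learning cost. We compare with the oracle directly.

**Estimating performance before learning.** Quadratic functionals can be easier to estimate than the underlying function (Bickel and Ritov 1988). With known covariance, about $\sqrt d$ labels reveal the accuracy of the best linear predictor in dimension $d$ (Dicker 2014, Kong and Valiant 2018). Kong and Valiant propose using this to screen data sources. Blum and Hu (2018) evaluate weighted nearest-neighbor rules through chosen label queries.

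Closest on the estimation side, Wang and Xu (2026) observe that products of pairs of outcomes determine the risk of any label-linear learner. They also give a rate-optimal U-statistic for the reduction in population ridge bias. The identity in our Lemma 1 is their observation. We add bounds, valid for every stable challenger and feature distribution, that tie the estimation error to the challenger's own deficit. These papers do not study switching regret.

**Sequential decisions.** Foster et al. (2019) use a $\sqrt d$-sample estimator to select models in linear contextual bandits. They exploit, as we do, the fact that differences in loss are easier to estimate than levels. Their benchmark is the best policy, and their regret grows with its dimension. Our algorithm uses median-of-means comparisons (see Lugosi and Mendelson 2020), and our lower bounds use the method of two priors (see Tsybakov 2009).

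## 2. Problem and Model Formulation

### 2.1. Describing the data and the challenger

One sample arrives in each of $T\ge3$ periods. It consists of the expanded features $W$ and the incumbent's residual $R=Y-f_I(X_{\mathcal I})\in[-1,1]$. Samples are i.i.d. The firm knows the law $\mu$ of $W$ but not the law of $R$ given $W$. For example, it may see an anonymized table of the population and pay to link each record to a customer's outcome.

Write $h(w)=\mathbb E[R\mid W=w]$. Norms and inner products of functions are those of $L^2(\mu)$. Trained on $m$ samples, the challenger predicts $f_I+\hat h_m$, where
$$\hat h_m=\sum_{i=1}^m a_iR_i .$$
The weights $a_i\in L^2(\mu)$ may depend on $m$, on $W_1,\dots,W_m$, and on an independent random seed. They do not depend on the residuals.

Let $\Gamma$ be the matrix with entries $\langle a_i,a_j\rangle$, and define
$$\Xi_m=m\|\Gamma\|_{\rm op},\qquad d_m=m\,\mathbb E\operatorname{tr}\Gamma .$$
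Thus $\Xi_m$ is the largest factor by which training can amplify the mean square of the labels, and $d_m$ is an effective dimension.

**Assumption 1 (Stability).** For some $\Lambda\ge1$ and all $m\le T$, $\ \mathbb E[\Xi_m^2\,\mathbb I\{\Xi_m>\Lambda\}]\le1/T$.

**Proposition 1 (Stable challengers).** *For every $\mu$, the following challengers satisfy Assumption 1 with $\Lambda=200\log T$.*

1. *A table on a partition chosen independently of the sample, which predicts the residual sum in a cell divided by the cell count plus some $b\ge0$ (zero in empty cells). The same holds for an average of at most $T$ such tables.*
2. *Least squares on a feature vector of norm at most one and of any finite dimension, fitted with ridge penalty at least $1/m$, or by at most $m$ unit gradient steps from zero.*

### 2.2. Measuring gains and values

The gain is negative squared error. This has a monetary reading (Schervish 1989). Suppose a loan earns $\theta-Y$, with margin $\theta$ uniform on $[0,1]$, and is approved when $\theta$ exceeds the score $p\in[0,1]$. Its average profit is then $\{(1-Y)^2-(p-Y)^2\}/2$.

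Deploying $f_I+\varphi$ yields the per-sample gap $\|h\|^2-\|\varphi-h\|^2$. The learning curve is therefore
$$G(m)=g^*-\epsilon(m),\qquad g^*=\|h\|^2,\qquad \epsilon(m)=\mathbb E\|\hat h_m-h\|^2 .$$

As in DPSS, the data cost $c\in(0,1]$ per period and switching costs $c_s\in[0,T]$. Discarding at time $t$ is worth $-ct$. Switching at $t$ is worth $-cT-c_s$ plus $T-t$ times the gap of the deployed model. A procedure may train the challenger on any subset of the samples it has collected, and must decide by time $T$.

### 2.3. Defining the oracle and its learning cost

A *plan* is a number $m\in\{0,\dots,T\}$. Plan $0$ discards immediately, so $V(0)=0$. Plan $m\ge1$ trains on $m$ samples and switches, so
$$V(m)=-cT-c_s+(T-m)G(m)=(g^*-c)T-c_s-S(m),$$
where
$$S(m)=g^*m+(T-m)\epsilon(m).$$
The ex ante oracle earns $V_{\rm ORACLE}=\max_mV(m)$. The regret of a procedure is $V_{\rm ORACLE}$ minus its expected value.

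Let $m^*$ minimize $S(m)$ over $m\ge1$. We call $S=S(m^*)$ the *learning cost* and $\Delta=|V(m^*)|/T$ the *margin*. If $\epsilon(m)=O(m^{-\alpha})$, then $S=O(T^{1/(1+\alpha)})$.

## 3. Theoretical Developments

### 3.1. What can a small pilot reveal?

For a symmetric kernel $K\in L^2(\mu\otimes\mu)$ and a function $v\in L^2(\mu)$, let
$$Q(K,v)=\mathbb E[K(W_1,W_2)R_1R_2]-\mathbb E[v(W_1)R_1^2].$$
We write $\|K\|$ for the $L^2(\mu\otimes\mu)$ norm and $Kh$ for the associated integral operator applied to $h$.

Shuffling the training sample changes neither $G$ nor Assumption 1, so we may take the pairs $(a_i,W_i)$ to be exchangeable. Define
$$
\begin{aligned}
A(w,w')&=m\,\mathbb E[a_1(w)\mid W_1=w'],\\
B(w,w')&=m(m-1)\,\mathbb E[\Gamma_{12}\mid W_1=w,\,W_2=w'],\\
v_m(w)&=m\,\mathbb E[\Gamma_{11}\mid W_1=w],\qquad K_m=A+A^\top-B,
\end{aligned}
$$
with $B=0$ when $m=1$. These objects depend only on $\mu$ and the challenger, so the firm knows them before buying any data.

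**Lemma 1 (Forecasting kernels).** *Under Assumption 1, $G(m)=Q(K_m,v_m)$ for $1\le m\le T$, and*
$$\|K_m\|\le3\sqrt{\Lambda d_m+1},\tag{1}$$
$$\|K_mh-h\|+\|v_m\|\le5\sqrt{\Lambda\{\epsilon(m)+d_m/m\}+1/T}.\tag{2}$$
*Moreover, $d_m\le2\Lambda m$ and $\epsilon(m)\le6\Lambda$. If $\operatorname{Var}(R\mid W)\ge\sigma^2>0$, then $d_m\le m\epsilon(m)/\sigma^2$.*

The lemma suggests the rates. Ignoring logarithms, a pilot of size $n$ estimates $G(m)$ with error $n^{-1/2}+\sqrt{d_m}/n$, even when $m$ far exceeds $n$. By (2), the first error is nearly the same for all good plans, so it cancels when they are compared. With noisy outcomes and $g^*$ bounded below, the second error in value terms is
$$\frac{(T-m)\sqrt{d_m}}{n}\lesssim\frac{\sqrt T}{n}\sqrt{m\cdot(T-m)\epsilon(m)}\lesssim\frac{\sqrt T}{n}\,S(m).$$
A plan can thus be hard to forecast only if it is also expensive to execute. Balancing the pilot's cost $n$ against $S\sqrt T/n$ gives regret $T^{1/4}\sqrt S$.

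### 3.2. What is foresight worth?

Let $\mathcal P_0$ contain all instances (a feature law, a challenger, and a residual law) that satisfy Assumption 1 with $\Lambda=200\log T$. Fix $g_0\ge3$ and $\sigma^2\in(0,3/4]$. For $\alpha>0$, let $\mathcal P_\alpha\subset\mathcal P_0$ also require
$$\operatorname{Var}(R\mid W)\ge\sigma^2,\qquad \epsilon(m)\le g_0m^{-\alpha}\quad(1\le m\le T).$$
The power law is only an envelope, so the curve need not be monotone or concave. Let $\mathcal P_\alpha^+\subset\mathcal P_\alpha$ contain the clearly profitable instances, those with $V(m^*)\ge T/32$.

Write $\operatorname{Reg}^*(\mathcal P)$ for the minimax regret over $\mathcal P$ of procedures that know $\mu$, the challenger, the horizon, and the costs.

**Theorem 1 (Minimax regret).** *Fix $\alpha\in[0,1)$, $c\in(0,1/16]$, and $c_s\ge0$, and let*
$$\kappa=\frac{3+\alpha}{4(1+\alpha)}.$$
*There is a constant $C$ such that, for all large $T$,*
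$$C^{-1}T^{\max\{2/3,\kappa\}}\le\operatorname{Reg}^*(\mathcal P_\alpha)\le C\,T^{\max\{2/3,\kappa\}}\log^2T,$$
$$C^{-1}T^{\kappa}\le\operatorname{Reg}^*(\mathcal P^+_\alpha)\le C\,T^{\kappa}\log^2T .$$

The term $T^{2/3}$ is the cost of deciding whether to switch near break-even. The term $T^\kappa$ is the cost of deciding when. Timing is the harder problem exactly when $\alpha<1/5$.

### 3.3. Is the feature distribution needed?

**Proposition 2 (Unknown feature law).** *In the setting of Theorem 1, every procedure that is not told $\mu$ has worst-case regret $\Omega(T^{1/(1+\alpha)})$ on $\mathcal P_\alpha^+$.*

The proposition applies to the one-shot, greedy, and look-ahead rules of DPSS under any tuning. The table compares the exponents of $T$.

| | $\alpha=0$ | $\alpha=1/5$ | $\alpha=1/2$ |
|---|---|---|---|
| Lower bound without $\mu$, even if clearly profitable | $1$ | $5/6$ | $2/3$ |
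| Minimax regret with $\mu$ | $3/4$ | $2/3$ | $2/3$ |
| Minimax regret with $\mu$, if clearly profitable | $3/4$ | $2/3$ | $7/12$ |

## 4. Algorithm Design

### 4.1. Bounding the advantage of one plan over another

From a block of $n\ge2$ samples, compute
$$\widehat Q=\frac{\sum_{i\ne j}K(W_i,W_j)R_iR_j}{n(n-1)}-\frac1n\sum_iv(W_i)R_i^2,\qquad \hat u=\frac1n\sum_iK(\cdot,W_i)R_i,$$
$$\widehat U=\widehat Q+4\hat r,\qquad \hat r=\frac{2\|\hat u\|+\|v\|}{\sqrt n}+\frac{10\|K\|}{n}.$$

**Lemma 2 (Confidence bound).** *With probability at least $7/8$, $\ Q(K,v)\le\widehat U\le Q(K,v)+40r_n$, where*
$$r_n=\frac{2\|Kh\|+\|v\|}{\sqrt n}+\frac{2\|K\|}{n}.$$

Set $(K^m,v^m)=(T-m)(K_m,v_m)$ for $m\ge1$, and $(K^0,v^0)=(0,0)$. Then $V(m')-V(m)$ is a known constant plus $Q(K^{m'}-K^m,v^{m'}-v^m)$. Each block therefore supplies an upper confidence bound on this difference.

### 4.2. Forecast-based Sequential Evaluation (FSE) Algorithm

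FSE ends its pilot once some plan is certified to be within $t$ of the best plan, where $t$ is the time already spent.

> **Algorithm 1 (FSE).** Set $L=2\lceil12\log T\rceil+1$. For $n=2,4,8,\dots$ with $t=Ln\le T$:
>
> 1. At time $t$, split the samples into $L$ blocks of size $n$.
> 2. For all plans $m',m$, let $U_t(m',m)$ be the median of the $L$ upper bounds on $V(m')-V(m)$.
> 3. If no plan $m$ satisfies $\max_{m'}U_t(m',m)\le t$, continue. Otherwise, commit to such a plan and exit the loop.
>
> If the chosen plan satisfies $1\le m\le T-t$, collect $m$ further samples, train on them alone, and SWITCH. For any other chosen plan, DISCARD at once. If no plan was chosen, DISCARD at time $T$.

FSE trains on real outcomes at most once. It does not use $\Lambda$, $\sigma$, or $\alpha$.

**Theorem 2 (Regret of FSE).** *Let Assumption 1 hold, and let $\bar d=\max_{m\le T}d_m$.*

*(a) For an absolute constant $C$, the regret of FSE is at most*
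$$C\Lambda\log T\cdot\min\bigl\{T^{3/4},\ T^{2/3}+T^{1/2}\bar d^{\,1/4}\bigr\}.$$

*(b) If $\operatorname{Var}(R\mid W)\ge\sigma^2>0$, then for a constant $C$ depending only on $c$ and $\sigma$, the regret is at most*
$$C\Lambda\log T\cdot\Bigl(\sqrt T+T^{1/4}\sqrt S+\min\{\Delta^{-2},T^{2/3}\}\Bigr).$$

Substituting $S=O(T^{1/(1+\alpha)})$, or using (a) when $\alpha=0$, gives the upper bounds in Theorem 1. Part (b) also makes the oracle's switching time, as derived by DPSS, attainable.

**Corollary 1 (Recovering the oracle's time).** *Fix costs and an instance with $g^*>c$, $\operatorname{Var}(R\mid W)\ge\sigma^2>0$, and $\Lambda=O(\log T)$. Suppose $0<\epsilon(m)\sim g_0m^{-\alpha}$ for some $g_0>0$ and $\alpha\in(0,1)$. As $T\to\infty$, FSE has regret $o(S)$. With probability tending to one, it switches at time $(1+o(1))t^\dagger$, where*
$$t^\dagger=(\alpha g_0T/g^*)^{1/(1+\alpha)}.$$

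**Remark 1.** The proof applies Lemma 1 to one plan at a time. With $M$ stable challengers, a plan can therefore name both a challenger and a sample size. After replacing $\log T$ by $\log(MT)$ in $L$ and in the bounds, Theorem 2 holds against an oracle that also chooses the challenger.

## 5. Conclusion

For stable label-linear challengers and a known feature law, knowledge of the learning curve is worth at most about $T^{3/4}$, however complex the model. This rate and its refinement for each $\alpha<1$ are sharp up to logarithms.

*Managerial implications.* A slow challenger calls for long data collection, but a much shorter pilot can determine whether that collection is worthwhile and how long it should last. Firms should negotiate access to unlabeled vendor records. In the worst case, that access separates sublinear from linear regret.

*Future research.* We treat integrals against $\mu$ as exact and free. The size of the unlabeled panel needed, the cost of computing the kernels, and the performance of FSE at realistic horizons remain open.

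---

# Electronic Companion

## EC.1. Supplement for Section 2

**Proof of Proposition 1.** *Tables.* Let cell $j$ have mass $\mu_j$ and count $N_j$. The matrix $\Gamma$ is block diagonal, and
$$\Xi_m\le\max_{j:N_j\ge1}m\mu_j/N_j\le m.$$
If $\Xi_m>\Lambda$, some cell has $m\mu_j>\Lambda$ and $N_j<m\mu_j/2$. At most $m$ cells have $m\mu_j>\Lambda$, so Chernoff's bound gives this event probability at most $me^{-\Lambda/8}$. For an average of tables, $\Xi_m$ is at most the largest individual value, by convexity. The expectation in Assumption 1 is thus at most $T^4e^{-\Lambda/8}\le1/T$.

*Least squares.* Let $x_i$ be the feature vectors, with population and empirical second-moment matrices $H$ and $\widehat H$. The fitted coefficient is $q(\widehat H)\,m^{-1}\sum_ix_iR_i$, where $q(s)=1/(s+\lambda)$ with $\lambda\ge1/m$, or $q(s)=\sum_{j=0}^{k-1}(1-s)^j$ with $k\le m$. In both cases $sq(s)^2\le2/(s+1/m)$ on $[0,1]$. Hence, in operator norm,
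$$\Xi_m\le2\|H^{1/2}(\widehat H+I/m)^{-1}H^{1/2}\|\le2m\|H\|.$$
Put $\ell=100\log T$. If $\|H\|\le\ell/m$, we are done.

Otherwise we use Tropp (2015, Theorem 7.7.1). If $X_i$ are independent centered symmetric matrices with $\lambda_{\max}(X_i)\le b$ and $\sum_i\mathbb EX_i^2\preceq D$, then for $s\ge\|D\|^{1/2}+b/3$,
$$\mathbb P\Bigl(\lambda_{\max}\bigl(\textstyle\sum_iX_i\bigr)\ge s\Bigr)\le\frac{4\operatorname{tr}D}{\|D\|}\exp\Bigl(-\frac{s^2/2}{\|D\|+bs/3}\Bigr).$$
Let $z_i=(H+\ell I/m)^{-1/2}x_i$ and $J=\mathbb Ez_iz_i^\top$. Then $\|z_i\|^2\le m/\ell$ and $1/2\le\|J\|\le1$. Take $X_i=(J-z_iz_i^\top)/m$, $b=1/\ell$, $D=J/\ell$, and $s=1/2$. Except with probability $8me^{-3\ell/28}$,
$$H\preceq2\widehat H+\ell I/m\preceq\ell(\widehat H+I/m),$$
so $\Xi_m\le2\ell=\Lambda$. Finally, $(2T)^2\cdot8Te^{-3\ell/28}\le1/T$. ∎

## EC.2. Supplement for Section 3

### EC.2.1. Proofs for Section 3.1

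**Proof of Lemma 1.** Conditioning on the features and the seed gives
$$\mathbb E\hat h_m=Ah,\qquad \mathbb E\|\hat h_m\|^2=\langle h,Bh\rangle+\mathbb E[v_m(W)R^2].$$
Since $G(m)=2\mathbb E\langle\hat h_m,h\rangle-\mathbb E\|\hat h_m\|^2$, the identity follows.

Assumption 1 gives $\mathbb E\Xi_m\le2\Lambda$. Thus $d_m\le m\mathbb E\Xi_m\le2\Lambda m$ and $\epsilon(m)\le2+2\mathbb E\Xi_m\le6\Lambda$. The conditional variance of $\hat h_m$ gives
$$\epsilon(m)\ge\mathbb E\sum_i\Gamma_{ii}\operatorname{Var}(R_i\mid W_i)\ge\sigma^2d_m/m.$$

The quantity $m^2\|\Gamma\|_F^2$ is at most $\Lambda m\operatorname{tr}\Gamma$ when $\Xi_m\le\Lambda$, and is always at most $m\Xi_m^2$. Therefore $m^2\mathbb E\|\Gamma\|_F^2\le\Lambda d_m+m/T$. By Jensen's inequality and exchangeability,
$$\|A\|^2\le m^2\mathbb E\Gamma_{11}=d_m,\qquad\|B\|^2\le m^2\mathbb E\|\Gamma\|_F^2,\qquad\|v_m\|^2\le m\,\mathbb E\|\Gamma\|_F^2 .$$
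This proves (1), and shows that $\|v_m\|^2\le\Lambda d_m/m+1/T$.

For (2), let $\bar h=\sum_ia_ih(W_i)$ be the conditional mean of $\hat h_m$. Then
$$(Bh+v_mh)(w)=m\,\mathbb E[\langle a_1,\bar h\rangle\mid W_1=w].$$
It follows that
$$K_mh-h=(Ah-h)+\zeta+v_mh,\qquad\zeta(w)=m\,\mathbb E[\langle a_1,h-\bar h\rangle\mid W_1=w].$$
Jensen's inequality bounds both $\|Ah-h\|^2$ and $\mathbb E\|h-\bar h\|^2$ by $\epsilon(m)$. Moreover,
$$\|\zeta\|^2\le m\,\mathbb E\sum_i\langle a_i,h-\bar h\rangle^2\le\mathbb E[\Xi_m\|h-\bar h\|^2]\le\Lambda\epsilon(m)+4/T,$$
because $\|h-\bar h\|\le1+\sqrt{\Xi_m}\le2\sqrt{\Xi_m}$ when $\Xi_m>\Lambda$. Since $|h|\le1$, summing these bounds gives (2). ∎

### EC.2.2. Proofs for Sections 3.2 and 3.3

Throughout, $T$ is large, $\bar t=T^{1/(1+\alpha)}$, and $\tau$ is the procedure's terminal time. All instances have $f_I=0$ and $R\in\{-1,1\}$. Multiplying $R$ and all predictions by an observed fair sign would make this incumbent optimal among constants, without affecting the arguments.

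For two $\pm1$ variables with means $u_0$ and $u_1$, we use
$$\mathrm{KL}\le\chi^2=(u_0-u_1)^2/(1-u_1^2).\tag{EC.1}$$

Two of our constructions share a component. With probability $1/2$ we have $W=0$, where $h(0)=1/2$ and the challenger predicts $(2/m)\sum_iR_i\mathbb I\{W_i=0\}$. This point contributes $1/8$ to $g^*$, at most $1/m$ to $\epsilon(m)$, and a block of norm at most $2$ to $m\Gamma$. Elsewhere, the challenger predicts zero whenever $m<m_0$, for a threshold $m_0\asymp\bar t$.

Put $V_0=T/8-cT-c_s$. A switch at $\tau<m_0$ is worth at most $V_0-\tau/8$, and a discard is worth at most $0$. Since $\bar t/\sqrt T\to\infty$,
$$V(\lceil\sqrt T\rceil)\ge V_0-2\sqrt T\ge T/32.\tag{EC.2}$$

**Proof of Theorem 1.** The upper bounds follow from Theorem 2. Steps 1–6 prove the lower bound $T^\kappa$ on $\mathcal P_\alpha^+$, and hence on $\mathcal P_\alpha$. Step 7 proves the lower bound $T^{2/3}$.

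*Step 1: Two priors.* Set
$$b_0=\lceil3\bar t^{\,\alpha}\rceil,\quad\delta_0=\frac1{b_0+1},\quad d=\Bigl\lfloor\frac{T\delta_0}{4b_0}\Bigr\rfloor,\quad\eta=\frac{d^{1/4}}{\delta_0\sqrt T},\quad\rho=\frac{\eta T\delta_0}{64}.$$
Then $d\asymp T\delta_0^2\asymp T^{(1-\alpha)/(1+\alpha)}$, $\eta\to0$, and $\rho\asymp T^\kappa$. Define $b_1\in[1,b_0)$ by $\delta_1=1/(b_1+1)=(1+\eta)\delta_0$.

Add cells $1,\dots,d$, each of mass $1/(2d)$. Under prior $k\in\{0,1\}$, the cell means $h_j$ are independent, with $(1+h_j)/2\sim\mathrm{Beta}(b_k/2,b_k/2)$. Their even moments satisfy
$$\mathbb E_kh_j^{2p}=\prod_{i=0}^{p-1}\frac{2i+1}{b_k+1+2i}\le(2p-1)!!\,\delta_k^p.\tag{EC.3}$$
Let $N_j$ and $\Sigma_j$ be the count and residual sum in cell $j$ after $t$ samples. The posterior mean of $h_j$ is $u_{j,t}=\Sigma_j/(N_j+b_k)$. When trained on at least $m_0$ samples, the challenger predicts $\Sigma_j/(N_j+b_1)$. The feature law and the challenger are the same under both priors.

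Let $M_t=(2d)^{-1}\sum_ju_{j,t}^2$. Since $\mathbb E_k[\Sigma_j^2\mid N_j]=\delta_kN_j(N_j+b_k)$,
$$\phi_k(t):=\mathbb E_kM_t=\frac{\delta_k}2\,\mathbb E\frac{N}{N+b_k},\qquad N\sim\mathrm{Bin}\bigl(t,\tfrac1{2d}\bigr).$$
Each $\phi_k$ is nondecreasing and at most $\delta_k/2$, and $\phi_1\ge(1+\eta)\phi_0$. Define $\psi_k(t)=(T-t)\phi_k(t)-t/8$.

*Step 2: The threshold.* Let $m_0$ be the smallest integer such that $\psi_0(t)\le-\rho$ for all integers $t\in[m_0,T]$. It exists because $\psi_0(T)=-T/8$.

At $t=2db_0$, the count $N$ has integer mean $b_0$, which is therefore a median. Thus $\phi_0(t)\ge\delta_0/8$ for $t\ge2db_0$. In particular, $\psi_0(\lfloor T\delta_0/2\rfloor)\ge0$. Also,
$$-\rho<\psi_0(m_0-1)\le T\delta_0/2-(m_0-1)/8.$$
Together these give $T\delta_0/2<m_0\le5T\delta_0$.

The function $\psi_0$ falls by at most one per step, so $\psi_0(m_0)\ge-\rho-1$. Hence
$$\Psi:=\max_{m_0\le t\le T}\psi_1(t)\ge(1+\eta)\psi_0(m_0)+\eta m_0/8\ge-2(\rho+1)+4\rho\ge\rho .$$
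Waiting for the fine cells thus loses at least $\rho$ under prior 0 and can gain at least $\rho$ under prior 1.

*Step 3: Fluctuations are negligible.* Let $Z=\max_{t\le T}|M_t-\phi_k(t)|$. Given all features $W_{1:T}$, the processes $(u_{j,t})_t$ are independent martingales. Doob's inequality and (EC.3) give $\mathbb E_k\max_tu_{j,t}^4\le10\delta_k^2$. By symmetrization and the maximal inequality for Rademacher sums,
$$\mathbb E_k\max_t\bigl|M_t-\mathbb E_k[M_t\mid W_{1:T}]\bigr|\le\frac1d\sqrt{2\log(2T)\cdot10d\delta_k^2}.$$

The conditional mean equals $\frac{\delta_k}{2d}\sum_jN_j/(N_j+b_k)$. Changing one feature changes it by at most $\delta_k^2/(2d)$. By McDiarmid's inequality and a union bound, its expected maximal deviation from $\phi_k$ is $O(\delta_k^2\sqrt{T\log T}/d)$. Since $d\asymp T\delta_k^2$,
$$T\,\mathbb E_kZ=O(\sqrt{T\log T})=o(\rho).$$

*Step 4: The priors are hard to distinguish.* Suppose sample $t+1$ falls in a fine cell with count $N$ and sum $\Sigma$. Its predictive means are $u_k=\Sigma/(N+b_k)$, and $1-u_1^2\ge b_1/(N+b_1)$. By (EC.1), its expected contribution to $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)$, given $N$, is at most
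$$\frac{\delta_0N(b_0-b_1)^2}{(N+b_0)(N+b_1)b_1}\le8\eta^2\delta_0^2N,$$
where we used $b_0-b_1=\eta(b_1+1)$.

A fine cell occurs with probability $1/2$, and $\mathbb EN=t/(2d)$. By the chain rule, the first $\lfloor8\rho\rfloor$ samples have divergence at most $\eta^2\delta_0^2(8\rho)^2/d=1/64$. For $F=\{\tau\le8\rho\}$, Pinsker's inequality gives
$$\mathbb P_0(F^c)+\mathbb P_1(F)\ge7/8.$$

*Step 5: Regret.* Given the history at $\tau$, any deployed model has expected gap at most $1/8+M_\tau$, the squared norm of the posterior mean of $h$. A switch at $\tau\ge m_0$ thus has posterior value at most $V_0+\psi_k(\tau)+TZ$. Note that $8\rho<m_0$ and $\rho\le V_0$. Combining the bounds for early switches, late switches, and discards, the procedure's posterior value is at most
$$V_0-\rho\,\mathbb I_{F^c}+TZ\ \text{ under prior 0},\qquad V_0+\Psi-\rho\,\mathbb I_F+TZ\ \text{ under prior 1}.$$

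Under prior 0, the oracle earns at least $V_0-2\sqrt T$ by (EC.2). Under prior 1, the challenger uses the posterior mean on the fine cells, so the oracle earns at least $V_0+\Psi-T/m_0$ on average. The two Bayes regrets therefore sum to at least $7\rho/8-o(\rho)$.

*Step 6: Membership in the class.* Stability follows from Proposition 1 and profitability from (EC.2). This settles $\alpha=0$. For $\alpha>0$, consider the event
$$\mathcal H=\Bigl\{\sum_jh_j^2\le2d\delta_1,\ \max_j|h_j|\le1/2\Bigr\}.$$
By (EC.3), $\mathbb E_k\exp(h_j^2/(4\delta_1))\le\sqrt2$. Markov's inequality gives
$$\mathbb P_k(\mathcal H^c)\le(2/e)^{d/2}+\sqrt2\,d\,e^{-1/(16\delta_1)}=o(1/T).$$
Predictions are bounded, so regret is $O(T)$ on every instance. Some instance in $\mathcal H$ therefore has regret $\Omega(\rho)$.

On $\mathcal H$, the conditional variance is at least $3/4$. Since $m_0\le5\bar t/3$, we have $\delta_0\le1/b_0\le m_0^{-\alpha}$. For $m<m_0$, the fine cells contribute at most $\delta_1\le2m^{-\alpha}$ to $\epsilon(m)$. For $m\ge m_0$, with $N\sim\mathrm{Bin}(m,1/(2d))$, their squared bias and variance total at most
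$$\frac12\,\mathbb E\frac{2b_1+N}{(N+b_1)^2}\le\mathbb E\frac1{N+1}\le\frac{2d}m\le\frac{m_0}{b_0m}\le m^{-\alpha}.$$
Thus $\epsilon(m)\le3m^{-\alpha}$, and the instance lies in $\mathcal P_\alpha^+$.

*Step 7: The break-even bound.* This is the standard two-point argument. Let $W$ be constant and let the challenger be the sample mean, so that $\epsilon(m)\le1/m$. Take $h=\sqrt{c\pm\omega}$ with $\omega=\sqrt c\,T^{-1/3}/4$. Both instances lie in $\mathcal P_\alpha$.

Let $F$ be the event of discarding by time $T^{2/3}$. By (EC.1), the divergence up to that time is at most $1/6$, so $\mathbb P_-(F^c)+\mathbb P_+(F)\ge1/2$. In the weaker instance, regret is at least $\min\{\omega T,cT^{2/3}\}\mathbb P_-(F^c)$. In the stronger one, it is at least $\omega T\,\mathbb P_+(F)-c_s-3\sqrt T$. One of these is $\Omega(T^{2/3})$. ∎

**Proof of Proposition 2.** Use the shared component, and set
$$\delta=\bar t^{-\alpha}/4,\qquad m_0=\lceil T\delta\rceil,\qquad D=\lfloor m_0/5\rfloor,\qquad t_0=\lfloor D/2\rfloor-3.$$
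For $z\in\mathbb F_2^D$, write $\chi_z(x)=(-1)^{z\cdot x}$. When $W\ne0$, let $W=(X,X',\chi_z(X'))$, with $X$ and $X'$ independent and uniform on $\mathbb F_2^D$. There, let $h(W)=\theta\chi_z(X)$. The null has $\theta=0$ and the alternative has $\theta=\sqrt\delta$. Under both, draw $z$ uniformly.

If $m\ge m_0$ and the observed $X_i'$ span $\mathbb F_2^D$, the challenger solves for $z$ from the features alone. It then predicts
$$\chi_z(X)\,\frac2m\sum_{i:W_i\ne0}\chi_z(X_i)R_i$$
on $\{W\ne0\}$. Otherwise it predicts zero there.

This challenger is label-linear, with $\Xi_m\le2$. Spanning fails with probability at most $2^D(3/4)^m$, so $\epsilon(m)\le3/m$ for $m\ge m_0$. For $m<m_0$, we have $\epsilon(m)\le1/m+\delta/2\le2m^{-\alpha}$. With (EC.2) and $|h|\le1/2$, all these instances lie in $\mathcal P_\alpha^+$.

With probability at least $1-2^{2t_0-D}\ge63/64$, the vectors $X_i,X_i'$ seen by time $t_0$ are linearly independent. Their $\chi_z$-values are then independent fair signs, so the data have the same law under both hypotheses. Hence the probabilities $p_0$ and $p_1$ of $\{\tau>t_0\}$ differ by at most $1/64$.

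Under the null, $g^*=1/8$, and (EC.2) gives regret at least $p_0t_0/8-2\sqrt T$. Under the alternative, $g^*=1/8+\delta/2\le1/4$, so
$$V(m_0)\ge V_0+T\delta/4-2\sqrt T.$$
The procedure earns at most $V_0$ if $\tau\le t_0$, and at most $V_0+T\delta/2$ otherwise. Its regret is thus at least $T\delta(1/4-p_1/2)-2\sqrt T$.

Either $p_1\le1/4$ or $p_0\ge15/64$. In both cases, one of the two regrets is $\Omega(\bar t)$. ∎

## EC.3. Supplement for Section 4

**Proof of Lemma 2.** By Hoeffding's variance formula and $|R|\le1$, the U-statistic in $\widehat Q$ has variance at most $4\|Kh\|^2/n+4\|K\|^2/n^2$. Thus $\widehat Q$ is unbiased, with standard deviation at most $r_n$. Also, $\mathbb E\|\hat u-Kh\|^2\le\|K\|^2/n$. By Markov's inequality, with probability at least $7/8$,
$$|\widehat Q-Q|\le4r_n\quad\text{and}\quad\|\hat u-Kh\|\le4\|K\|/\sqrt n .$$
The second inequality gives $r_n\le\hat r\le9r_n$, and the claim follows. ∎

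**Proof of Theorem 2.** Write $r_n(m',m)$ for the radius in Lemma 2 associated with a pair of plans. Let $\mathcal E$ be the event that, at all epochs and for all pairs,
$$0\le U_t(m',m)-\{V(m')-V(m)\}\le40r_n(m',m).$$
By Lemma 2 and Hoeffding's inequality, each median fails with probability at most $e^{-L/4}\le T^{-6}$. Thus $\mathbb P(\mathcal E^c)\le4T^{-3}$.

*Reduction to the pilot length.* Let $\hat t$ and $\hat m$ be the commitment time and plan, with $(\hat t,\hat m)=(T,0)$ if FSE never commits. Given the pilot, the expected value of FSE is at least $V(\hat m)-2\hat t$:

- If FSE switches, its training sample is fresh, so it earns $V(\hat m)-\hat tG(\hat m)$, and $G\le1$.
- If it discards, it earns $-c\hat t$. In this case either $\hat m=0$ or $V(\hat m)\le T-\hat m<\hat t$.

On $\mathcal E$, we have $V(\hat m)\ge V_{\rm ORACLE}-\hat t$. Off $\mathcal E$, Lemma 1 bounds every $|V(m)|$ by $O(\Lambda T)$. The regret is therefore at most $3\,\mathbb E[\hat t\,\mathbb I_{\mathcal E}]+O(\Lambda)$.

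Let $m^\circ\in\{0,m^*\}$ be an optimal plan. Suppose $n_0\ge2$ satisfies
$$40r_n(m,m^\circ)\le V(m^\circ)-V(m)+n\quad\text{for all }m\text{ and all }n\in[n_0,T].\tag{EC.4}$$
On $\mathcal E$, the plan $m^\circ$ passes the test at every epoch with $n\ge n_0$. Hence $\hat t\le2Ln_0$, and this also holds if the horizon ends before such an epoch. The regret is then $O(n_0\log T+\Lambda)$. It remains to find $n_0$.

*Part (a).* By Lemma 1, for every pair of plans and every $n\le T$,
$$r_n\le CT\Bigl(\frac{\Lambda}{\sqrt n}+\frac{\sqrt{\Lambda\bar d+1}}{n}\Bigr)\le\frac{C'\Lambda T^{3/2}}n.\tag{EC.5}$$
Thus (EC.4) holds when $n_0$ is a large multiple of either $\Lambda T^{3/4}$ or $\Lambda(T^{2/3}+T^{1/2}\bar d^{\,1/4})$.

*Part (b).* Constants may now depend on $c$ and $\sigma$. If $g^*\le c/2$, then $m^\circ=0$ and $V(m)\le-cT/2$ for all $m\ge1$. By (EC.5), $n_0=C\Lambda\sqrt T$ suffices.

Now suppose $g^*>c/2$, so that $S(m)\ge cm/2$. Put $\lambda=\sqrt{\Lambda T}$. For $m\ge1$,
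$$K^mh-Th=(T-m)(K_mh-h)-mh.$$
Both $(T-m)^2\epsilon(m)$ and $m^2g^*$ are at most $TS(m)$, and $d_m\le m\epsilon(m)/\sigma^2$. Inequalities (2) and (1) therefore give
$$\|K^mh-Th\|+\|v^m\|\le C\lambda\sqrt{S(m)},$$
$$\|K^m\|\le C\lambda\sqrt{m(T-m)\epsilon(m)}+3T\le C'\{\lambda S(m)+\lambda^2\}.$$
Define
$$e_n(m)=\lambda\sqrt{S(m)/n}+\lambda S(m)/n+\lambda^2/n.$$
The term $Th$ cancels between two switching plans, and $S(m^*)\le S(m)$. Hence, for some $C_1$,
$$40r_n(m,m^*)\le C_1e_n(m),\qquad40r_n(m,0)\le C_1e_n(m)+80T/\sqrt n.\tag{EC.6}$$

Let $x=S(m)-S=V(m^*)-V(m)\ge0$. For $n\ge2C_1\lambda$, the arithmetic–geometric mean inequality gives
$$C_1e_n(m)\le C_1e_n(m^*)+C_1\lambda\sqrt{x/n}+C_1\lambda x/n\le x+C_1e_n(m^*)+\frac{C_1^2\lambda^2}{2n}.$$
The right side is at most $x+n/2$ once $n\ge C_2(\lambda+\sqrt{\lambda S})$, for a large constant $C_2$. Also, $80T/\sqrt n\le\Delta T+n/2$ once $n\ge C_2\min\{\Delta^{-2},T^{2/3}\}$.

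Take $n_0$ to be the sum of these two thresholds. For $n\ge n_0$, (EC.6) becomes
$$40r_n(m,m^*)\le x+n,\qquad40r_n(m,0)\le x+\Delta T+n.$$
If $m^\circ=m^*$, plan $m$ trails the optimum by $x$ and plan $0$ trails it by $\Delta T$. If $m^\circ=0$, plan $m$ trails it by $x+\Delta T$. Since $r_n$ is symmetric in the two plans, (EC.4) holds in both cases. ∎

**Proof of Corollary 1.** Here $S\asymp t^\dagger$, $\Delta\to g^*-c>0$, and $t^\dagger/\sqrt T$ grows as a positive power of $T$. By Theorem 2(b) and its proof, the regret is $o(S)$, and $\hat t=o(t^\dagger)$ on $\mathcal E$.

On that event, for large $T$, we have $\hat m\ge1$ and $S(\hat m)\le S+o(t^\dagger)$. The two terms of $S(\hat m)$ then force $\hat m\asymp t^\dagger$. Uniformly for $y=m/t^\dagger$ in compact subsets of $(0,\infty)$,
$$\frac{S(m)}{g^*t^\dagger}=y+\frac{y^{-\alpha}}{\alpha}+o(1).$$
The limiting function has its unique minimum at $y=1$. Hence FSE switches at $\hat t+\hat m=(1+o(1))t^\dagger$. ∎
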